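\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand\R{{\mathbb R}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\cL{{\mathcal L}}
\newcommand\cS{{\mathcal S}}
\newcommand\car{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\newcommand\espp[1]{{\mathbf E}^0\left[#1\right]}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Lateness costs with a universally optimal service discipline\\ in the non-preemptive G/GI/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the non-preemptive, non-idling G/GI/1 queue with soft deadlines. A customer who enters service $x$ time units after his deadline costs $g(x)$, where $g:\R\to\R$ is left-continuous with right limits. A discipline may use the history of the current busy period, but not the service times of the waiting customers. We prove that a single discipline minimizes the mean stationary cost for all (integrable) inputs if and only if $g$ or $-g$ is convex, or belongs to one of three explicit families of staircase functions. When deadlines are allowed to precede arrivals, we also determine the price of not knowing the input, for every $g$: up to universal constants, it is the uniform distance from $g$ to this list.
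\end{abstract}
\emph{keywords}: Queues with deadlines; Earliest Deadline First; Non-convex costs; Minimax regret; Hyers--Ulam stability.

\section{Introduction}
In a real-time queue with soft deadlines, every customer is eventually served, and the quality of his service is measured by a function $g$ of the time elapsed between his deadline and his entrance into service. Many such functions are in use: the tardiness, the indicator of a missed deadline, a fixed fee plus a proportional one, a capped or S-shaped loss of value (see \cite{JLT85}). The service discipline usually has to be chosen without knowing the traffic. Call it \emph{universal} for $g$ if it minimizes the mean stationary cost whatever the arrival process, the deadlines and the law of the service times. Which costs have a universal discipline?

Sufficient conditions have a long history. FIFO minimizes the variance, and more generally the convex functions, of the waiting time \cite{Kin62,Vas77}. Moyal \cite{Moy08} showed that in the stationary G/GI/1 queue, Earliest Deadline First (EDF) minimizes every convex function of the lateness, and Latest Deadline First (LDF) maximizes it; see also \cite{TB91,LT94}. For the number of missed deadlines, one should serve the earliest deadline that has not yet passed. This is Glover's matching rule \cite{Glo67}, whose counterpart for hard deadlines is studied in \cite{PTW88}. For costs that depend on the class of the customer, there are asymptotically optimal rules \cite{VM95} and load-dependent heuristics \cite{LGHS25}. The converse results that we know of concern deterministic sequencing with known processing times, where only linear and exponential costs have optimal index rules \cite{RS84,RR94}.

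In this paper we answer the question for the non-preemptive, non-idling G/GI/1 queue, for costs that are left-continuous with right limits, and for disciplines that use only the history of the current busy period. Our main result (Theorem \ref{thm:main}) says that a universal discipline exists exactly when $g$ or $-g$ is of one of four types. The first is the convex type of \cite{Moy08}. The second is the indicator of a missed deadline, up to scale, shift and an affine term. The other two charge a fixed amount for each period of lateness, and one of them can be combined with a convex cost of earliness. Their optimality appears to be new.

The classification is stable. If deadlines may precede arrivals, the smallest worst-case excess cost that a discipline can guarantee is comparable to the uniform distance from $g$ to the list (Theorem \ref{thm:regret}). For costs of polynomial growth, Poisson arrivals and exponential patience already force the same list (Theorem \ref{thm:poisson}). We also treat several classes of customers having a common service law (Theorem \ref{thm:classes}). Finally, for continuous costs and under mild growth and regularity assumptions, we treat the case where the service law is known and only the arrivals and deadlines are not (Theorem \ref{thm:known}). The main tool is a rigidity property of the functions whose increments are almost totally ordered.

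Section \ref{sec:order} proves this rigidity property, and section \ref{sec:model} describes the queue. The main results are in section \ref{sec:result}, and the two extensions in section \ref{sec:ext}. Section \ref{sec:comments} contains some comments.

\section{Ordering the increments of a cost}
\label{sec:order}
A \emph{cost} is a left-continuous function $g:\R\to\R$ having finite right limits. Its jump at $x$ is $j(x):=g(x+)-g(x)$. A cost is locally bounded, and a bounded interval contains finitely many jumps larger in absolute value than a given positive number. In particular the continuity points are dense. Set
$$h_x(t):=g(x+t)-g(x),\qquad x\in\R,\ t\ge0 .$$
This is the price of delaying by $t$ a customer whose current lateness is $x$. For $\eps\ge0$, we consider the condition
\begin{equation}
\mbox{for all }x,y\in\R:\quad h_x\ge h_y-\eps\mbox{ on }\R_+,\quad\mbox{or}\quad h_y\ge h_x-\eps\mbox{ on }\R_+ .
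\tag{$\mathrm C_\eps$}
\end{equation}
Let $\cL$ be the set of costs $g$ such that $g$ or $-g$ has one of the following forms, where $a\in\R$, $c>0$, $p>0$ and $\ell$ is affine:
\begin{itemize}
\item[(L1)] a convex function;
\item[(L2)] $\ell(x)+c\,\car_{\{x>a\}}$;
\item[(L3)] $\ell(x)+c\,\lceil (x-a)/p\rceil$;
\item[(L4)] $\varphi(x)+c\,\lceil (x-a)^+/p\rceil$, where $\varphi$ is convex on $\R$ and affine on $[a-p,\infty)$.
\end{itemize}
Both $\cL$ and $(\mathrm C_\eps)$ are invariant under translation, change of sign and addition of an affine function. In the last three cases, the set $\cS$ of \emph{steps} of $g$ is respectively $\{a\}$, $a+p\Z$ and $a+p\N$ (with $0\in\N$). The time to the next step is
$$d(x):=\inf\{t\ge0:\ x+t\in\cS\}\in[0,\infty].$$

\begin{lemma}
\label{lem:list}
In case {\rm(L1)}, $h_x\ge h_y$ whenever $x\ge y$. In cases {\rm(L2)--(L4)}, $h_x\ge h_y$ whenever $d(x)\le d(y)$. Hence every $g\in\cL$ satisfies $(\mathrm C_0)$.
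\end{lemma}
\begin{proof}
The first claim is clear. Let $d(x)\le d(y)$. The staircase contributes $c\car_{\{t>d(x)\}}$ to $h_x(t)$ in case (L2), and $c\lceil (t-d(x))^+/p\rceil$ otherwise. Both are non-increasing in $d(x)$, so only the increments of $\varphi$ in case (L4) remain to be compared. If $x\ge a-p$, the increments of $\varphi$ from $x$ are the largest possible. If $x<a-p$, then $d(y)\ge d(x)=a-x>p$. This forces $y\le x$, and we conclude by convexity.
\end{proof}

The rest of this section is devoted to the converse.

\begin{proposition}
\label{prop:rigid}
If a cost $g$ satisfies $(\mathrm C_\eps)$ for some $\eps\ge0$, there exists $g_0\in\cL$ such that $|g-g_0|\le64\eps$ on $\R$.
\end{proposition}

Given $\eps$ and a cost $f$, say that a point $x$ is \emph{low} for $f$ if $f(z)\ge f(x)-\eps$ for all $z\ge x$, and \emph{high} if $f(z)\le f(x)+\eps$ for all $z\ge x$. For $\delta>0$ let
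$$f_\delta(x):=g(x+\delta)-g(x).$$
Since $h_{x+\delta}(t)-h_x(t)=f_\delta(x+t)-f_\delta(x)$, condition $(\mathrm C_\eps)$ means that for every $\delta$, every point is low or high for $f_\delta$.

\begin{lemma}
\label{lem:band}
Let $f$ be a cost for which every point is low or high. Suppose that $\inf_{[x_0,\infty)}f\le m$, $\sup_{[x_0,\infty)}f\ge M$ and $M-m>2\eps$. Then the low points of $(-\infty,x_0]$ belong to the \emph{lower band} $\{f\le m+\eps\}$, and its high points to the \emph{upper band} $\{f\ge M-\eps\}$.

Let $x_1<x_2\le x_0$. If $x_1$ is in the lower band and $x_2$ in the upper one, $f$ has a positive jump of size at least $M-m-2\eps$ in $[x_1,x_2)$. In the opposite situation, it has such a negative jump.
\end{lemma}
\begin{proof}
The first assertion follows from the definitions. For the second, let $w$ be the supremum of the points of $[x_1,x_2]$ lying in the band of $x_1$. By left-continuity $w$ lies in that band. Hence $w<x_2$, and $(w,x_2]$ is contained in the other band.
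\end{proof}

The next lemma is classical \cite{HU52,NN93}. We recall its short proof.

\begin{lemma}
\label{lem:convex}
Let $r$ be locally bounded on an interval, and suppose that $r(x+2\delta)-2r(x+\delta)+r(x)\ge-\theta$ there, where $\theta\ge 0$. Then $r-\theta\le\varphi\le r$ for some convex function $\varphi$.
\end{lemma}
\begin{proof}
On $[u,v]$, let $S$ be the supremum of $r$ minus its chord. Each point of $[u,v]$ is the midpoint of an endpoint and of a point of $[u,v]$. Thus $2S\le S+\theta$, that is, $S\le\theta$. Take for $\varphi$ the convex envelope of $r$, whose value at $w$ is the infimum at $w$ of the chords over the intervals $[u,v]\ni w$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
\emph{Step 1: small jumps.} Assume that $|j|\le31\eps$ everywhere, and let $\eta:=64\eps$. For $x<z$, call $f(z)-f(x)$ a \emph{rise} and $f(x)-f(z)$ a \emph{drop} of $f$ from $x$. We claim that
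\begin{equation}
\label{eq:risedrop}
\mbox{no }f_\delta\mbox{ has both a rise and a drop larger than }\eta .
\end{equation}
Otherwise, the starting point of the rise is low and that of the drop is high. Let $x_0$ be the later of these two points, and $m<M$ the end values of the move from $x_0$. Lemma \ref{lem:band} gives a jump of $f_\delta$ larger than $62\eps$ in absolute value, which is impossible.

Suppose now that some $f_\delta$ has a rise larger than $2\eta$, and some $f_{\delta'}$ a drop larger than $2\eta$. By left-continuity we may take $\delta$ and $\delta'$ rational. If $f_{k\delta}$ has a rise larger than $\eta$, its drops are at most $\eta$ by (\ref{eq:risedrop}), and so
$$f_{(k+1)\delta}=f_\delta+f_{k\delta}(\cdot+\delta)$$
has a rise larger than $\eta$. By induction, $f_{k\delta}$ has a rise larger than $\eta$ for all $k\ge1$. Likewise, every $f_{k\delta'}$ has a drop larger than $\eta$. A common multiple of $\delta$ and $\delta'$ contradicts (\ref{eq:risedrop}).

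Hence, up to a change of sign, all the drops of all the $f_\delta$ are at most $2\eta$. Lemma \ref{lem:convex} applies to $g$ with $\theta=2\eta$, and $g_0:=\varphi+\eta$ is as required.

\medskip\noindent
\emph{Step 2: the set of large jumps.} From now on we assume, changing the sign if necessary, that $j(a_0)>31\eps$ for some $a_0$. Then $j\ge-\eps$ everywhere. Indeed, $f_\delta\to j$ pointwise as $\delta\downarrow0$. So if $j(z)<-\eps$, a continuity point to the left of $a_0$ and $z$ is neither low nor high for $f_\delta$ when $\delta$ is small.

Let $\cS:=\{j>\eps\}$. We have
\begin{equation}
\label{eq:max}
h_y\le h_a+\eps\quad\mbox{for all }a\in\cS,\ y\in\R.
\end{equation}
If $y$ is a continuity point, this follows from $(\mathrm C_\eps)$ because $h_a(0+)-h_y(0+)>\eps$. The general case follows by left-continuity in $y$.

In particular $|h_a-h_b|\le\eps$ for $a,b\in\cS$, whence
$$|j(a)-j(b)|\le\eps\quad\mbox{and}\quad|j(a+t)-j(b+t)|\le2\eps,\quad t\ge0 .$$
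Thus $j\ge j(a_0)-\eps>30\eps$ on $\cS$, and $\cS$ is locally finite. Moreover, for $t\ge0$, $a+t\in\cS$ if and only if $b+t\in\cS$. After a translation, $\cS$ is therefore $\{0\}$, $p\Z$ or $p\N$. In the first case we set $p=\infty$.

Normalize $g(0)=0$ and let $c:=j(0)>30\eps$. Define $s$ by $s(0)=0$ and $s(y)-s(x)=\#(\cS\cap[x,y))$ for $x<y$, and let $r:=g-cs$. The jumps of $r$ are at most $\eps$ in absolute value, and $|h_a-h_0|\le\eps$ reads
\begin{equation}
\label{eq:per}
|r(a+t)-r(a)-r(t)|\le\eps,\qquad a\in\cS,\ t\ge0 .
\end{equation}

\medskip\noindent
\emph{Step 3: $r$ is almost linear on $(-p,\infty)$.} Let $0<\delta<p$. We have $f_\delta(0)=c+r(\delta)$ and $f_\delta(0+)=r(\delta)+j(\delta)$. So Lemma \ref{lem:band} applies to $f_\delta$ with
\begin{equation}
\label{eq:bands}
x_0=0,\qquad M=c+r(\delta),\qquad m=r(\delta)+\eps,
\end{equation}
and a change of band requires a jump of size at least $c-3\eps>2\eps$. The point $0$ is in the upper band, and the jumps of $f_\delta$ in $(-\delta,0)$ are at most $2\eps$ in absolute value. Hence $f_\delta\ge M-\eps$ on $(-\delta,0]$. On the other hand $f_\delta\le M+\eps$ by (\ref{eq:max}). Taking $\delta=u+v$ and evaluating at $-v$, we get
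$$|r(u)-r(-v)-r(u+v)|\le\eps,\qquad u>0,\ v\ge0,\ u+v<p .$$
Letting $u\downarrow0$ gives
\begin{equation}
\label{eq:odd}
|r(v)+r(-v)|\le3\eps,\qquad 0\le v<p .
\end{equation}
Consequently $\Delta(u,v):=|r(u+v)-r(u)-r(v)|\le4\eps$ for $u,v\ge0$ with $u+v<p$. By left-continuity this also holds when $u+v=p<\infty$.

Suppose that $p<\infty$. If $u,v\in[0,p)$ and $w:=u+v-p>0$, then (\ref{eq:per}) with $a=p$ yields
$$\Delta(u,v)\le\eps+\Delta(u,p-u)+\Delta(p-u,w)\le9\eps .$$
By four applications of (\ref{eq:per}), reducing $u$ and $v$ modulo $p$ changes $\Delta(u,v)$ by at most $4\eps$.

In all cases, then, $\Delta\le13\eps$ on $\R_+^2$. As in Hyers \cite{Hye41}, the limit of $2^{-n}r(2^nu)$ exists, is additive on $\R_+$ and is within $13\eps$ of $r$. Being locally bounded, it is linear. We subtract this linear function from $g$, which affects none of the above relations. With (\ref{eq:odd}) we obtain
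\begin{equation}
\label{eq:flat}
|r|\le13\eps\mbox{ on }[0,\infty),\qquad |r|\le16\eps\mbox{ on }(-p,0).
\end{equation}
If $\cS=\{0\}$, we conclude with $g_0=cs$, which is of type (L2). If $\cS=p\Z$, then (\ref{eq:per}) with $t=-a$ gives $|r(a)|\le14\eps$ for negative $a\in\cS$. A second application of (\ref{eq:per}) gives $|r|\le28\eps$ on $\R$, and we conclude with $g_0=cs$, of type (L3).

\medskip\noindent
\emph{Step 4: the case $\cS=p\N$.} Let $0<\delta<p$, with the bands given by (\ref{eq:bands}). By (\ref{eq:odd}),
$$f_\delta(-\delta)=-r(-\delta)\le r(\delta)+3\eps<M-\eps,$$
so $-\delta$ is in the lower band. The jumps of $f_\delta$ in $(-\infty,-\delta)$ are at most $2\eps$ in absolute value. Hence $f_\delta(x)\le m+\eps\le15\eps$ for all $x\le-\delta$. By left-continuity, the bound $15\eps$ holds for $\delta=p$ as well.

Now let $\delta>0$ be arbitrary, $n:=\lceil\delta/p\rceil$ and $x\le-\delta$. Cutting $[x,x+\delta]$ into $n$ equal parts gives $f_\delta(x)\le15n\eps$, whereas
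$$f_\delta(0)\ge nc-13\eps>15n\eps+\eps .$$
So $x$ is not high for $f_\delta$, and must be low. Therefore Lemma \ref{lem:convex} applies to $r=g$ on $(-\infty,0]$ with $\theta=\eps$, and provides a convex function $\varphi$.

By (\ref{eq:flat}) and the bound on the jumps of $r$, we have $|\varphi(0)|\le\eps$ and $|\varphi(-p)|\le18\eps$. Let $\varphi(0)+\beta x$ be the chord of $\varphi$ over $[-p,0]$, so that $|\beta|p\le19\eps<c$. The function $\psi$ equal to $\varphi$ on $(-\infty,-p]$ and to $\varphi(0)+\beta x$ on $[-p,\infty)$ is convex, and
$$g_0:=\psi+(c-\beta p)s$$
is of type (L4). The difference $g-g_0=r-\psi+\beta ps$ is bounded in absolute value by $\eps$ on $(-\infty,-p]$ and by $34\eps$ on $(-p,0]$. On $(0,\infty)$, where $|ps(x)-x|\le p$, it is bounded by $33\eps$.
\end{proof}

\section{The queue with soft deadlines}
\label{sec:model}
We use the framework of \cite{Moy08}. An \emph{input} consists of a stationary ergodic simple marked point process $(T_n,P_n)_{n\in\Z}$, with Palm probability $\mathbf P^0$, and of an independent i.i.d. sequence $(\sigma_n)_{n\in\Z}$ of positive service times, with law $F$. We assume that $\espp{\sigma_0}<\espp{T_1}<\infty$. Customer $C_n$ arrives at $T_n$, has deadline $D_n=T_n+P_n$ and enters service at $B_n$. His \emph{signed lateness} is
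$$X_n:=B_n-D_n,$$
the opposite of the residual patience of \cite{Moy08}, and he costs $g(X_n)$. The patience $P_n$ may be negative, as it can be at a downstream node of a network with end-to-end deadlines.

There is one server, who never interrupts a service and never idles while customers wait. A \emph{discipline} is a measurable, possibly randomized, rule for choosing the next customer. It may use everything observed since the beginning of the current busy period, taken as the origin of time: arrival times, deadlines, past choices and durations of completed services. It does not see the service times of the waiting customers. This includes the disciplines that depend only on the present state of the queue.

The service times, listed in the order of service, are then again i.i.d. and independent of the arrivals. This is the interchange argument of \cite{BB02,Moy08}. So we may and do construct the queue by letting the $k$-th service last $\sigma_k$, whoever receives it. This service begins at the time $b_k$ at which $C_k$ would enter service under FIFO. The \emph{slots} $b_k$ and the busy periods, which are a.s. finite, do not depend on the discipline. A discipline just assigns the customers of each busy period to its slots, nobody being served before he arrives.

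Let $\mathcal B$ be the set of indices of the customers in the busy period of $C_0$, and $\tau:=\#\mathcal B$. Let $g^*$ be the supremum of $|g(t-D_0)|$ over the instants $t$ of this busy period. Given $g$, \emph{we only consider inputs such that} $\espp{\tau g^*}<\infty$. The mean cost of any discipline $\Phi$ is then finite, and by stationarity,
\begin{equation}
\label{eq:cycle}
J(\Phi):=\espp{g\left(X_0^\Phi\right)}=\espp{\frac1\tau\sum_{n\in\mathcal B}g\left(X_n^\Phi\right)}.
\end{equation}
We say that $\Phi$ is \emph{optimal} for an input if it minimizes $J$, and \emph{universal} if it is optimal for all inputs. The \emph{minimax regret} of $g$ is
$$\Reg(g):=\inf_\Phi\ \sup_{\rm inputs}\ \Big(J(\Phi)-\inf_\Psi J(\Psi)\Big),$$
and we write $\dist(g,\cL):=\inf_{g_0\in\cL}\sup_\R|g-g_0|$. Both quantities may be infinite.

Finally, when it is well defined, let
$$I_F(x):=\int h_x(t)\,F(dt),$$
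and let $\Psi_F$ be the discipline that serves the customer whose current signed lateness maximizes $I_F$. Suppose that two customers wait at a slot, with signed latenesses $x$ and $y$, and that nobody else is coming. Serving the former first has expected cost
\begin{equation}
\label{eq:two}
g(x)+g(y)+I_F(y).
\end{equation}
In this situation $\Psi_F$ makes the best choice, and the other choice loses $|I_F(x)-I_F(y)|$.

\section{Universal service disciplines}
\label{sec:result}
For a cost of type (L2)--(L4), let \emph{Earliest Step First} (ESF) be the discipline that, at time $t$, serves a waiting customer $C_n$ minimizing $d(t-D_n)$. \emph{Latest Step First} (LSF) serves one who maximizes it. Ties are broken arbitrarily. For instance, when $g(x)=\lceil x^+/p\rceil$, ESF is EDF in which a deadline is postponed by $p$ each time it is missed.

\begin{theorem}
\label{thm:main}
A cost $g$ has a universal discipline if and only if $g\in\cL$. EDF is universal if $g$ is convex, and ESF if $g$ is of type {\rm(L2)--(L4)}. For the opposites of these costs, LDF and LSF respectively are universal.
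\end{theorem}

\begin{theorem}
\label{thm:regret}
For any cost $g$, with real-valued patience allowed in the inputs,
$$\frac1{1536}\,\dist(g,\cL)\le\Reg(g)\le2\,\dist(g,\cL).$$
\end{theorem}

We prove both results together, from two lemmas. The first one is the exchange argument underlying Hoffman's Monge sequences \cite{Hof63}.

\begin{lemma}
\label{lem:exchange}
Suppose that at each slot $b$, $\Phi$ serves a customer $C_i$ such that $h_{b-D_i}\ge h_{b-D_n}$ for all waiting $C_n$. Then on every path, $\Phi$ minimizes the total cost of each busy period among all feasible assignments of its customers to its slots.
\end{lemma}
\begin{proof}
Take another assignment, and let $b$ be the first slot at which it differs from $\Phi$. There, $\Phi$ serves $C_i$, while the other assignment serves some $C_n$ and gives $C_i$ a later slot $b+t$. Exchanging these two customers is feasible, and changes the cost by $h_{b-D_n}(t)-h_{b-D_i}(t)\le0$. Finitely many such exchanges lead to $\Phi$.
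\end{proof}

\begin{lemma}
\label{lem:test}
If $g$ does not satisfy $(\mathrm C_\eps)$, then $\Reg(g)>\eps/24$.
\end{lemma}
\begin{proof}
There exist $\eps'>\eps$, $x,y\in\R$ and $t,t'>0$ such that
$$h_x(t)-h_y(t)>\eps',\qquad h_y(t')-h_x(t')>\eps'.$$
Moving $x$ and $y$ slightly to the left, we may assume that they are continuity points. Then for a small enough $u<\min(t,t')$, the laws $F:=\frac12(\delta_u+\delta_t)$ and $F':=\frac12(\delta_u+\delta_{t'})$ satisfy
$$I_F(x)-I_F(y)>\eps'/2,\qquad I_{F'}(y)-I_{F'}(x)>\eps'/2 .$$
Let three customers arrive at times $0$, $u/3$, $2u/3$, with deadlines $0$, $u-x$, $u-y$. Repeat this group with a period larger than $3\max(t,t')$ and a uniform phase. Together with $F$ or $F'$, this defines two inputs. In both, each group forms one busy period, in which there is exactly one choice to make.

With probability $1/2$ the first service lasts $u$, and the observed history is then the same for the two inputs. Let $q$ be the probability that a given discipline $\Phi$ chooses the third customer after this history. By (\ref{eq:two}),
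$$J(\Phi)-J(\Psi_F)\ge\frac13\cdot\frac12\cdot q\cdot\frac{\eps'}2=\frac{q\eps'}{12}$$
for the first input. Likewise $J(\Phi)-J(\Psi_{F'})\ge(1-q)\eps'/12$ for the second one. One of these two bounds is at least $\eps'/24$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:regret}]
By Lemmas \ref{lem:list} and \ref{lem:exchange} and by (\ref{eq:cycle}), the disciplines listed in Theorem \ref{thm:main} are universal. If $|g-g_0|\le\kappa$ with $g_0\in\cL$, the discipline associated with $g_0$ is within $2\kappa\tau$ of the least $g$-cost of the busy period. By (\ref{eq:cycle}) again, $\Reg(g)\le2\kappa$.

Conversely, suppose that $\Reg(g)<\infty$. By Lemma \ref{lem:test}, $(\mathrm C_\eps)$ holds with $\eps=24\Reg(g)$. Proposition \ref{prop:rigid} then gives $g_0\in\cL$ such that $|g-g_0|\le1536\Reg(g)$. If a universal discipline exists, then $\Reg(g)=0$ and so $g=g_0$.
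\end{proof}

\begin{cor}
\label{cor:cases}
A continuous cost has a universal discipline if and only if it is convex or concave. A bounded monotone cost has one if and only if it is of the form $\alpha+\beta\car_{\{x>a\}}$.
\end{cor}

The inputs of Lemma \ref{lem:test} are rather special. We now show that the classical ones lead to the same list.

\begin{theorem}
\label{thm:poisson}
Let $g\notin\cL$ be a cost of at most polynomial growth. Consider Poisson arrivals, with independent i.i.d. exponential patience of mean $1$.
\begin{itemize}
\item[(i)] No discipline is optimal for all the stable M/GI/1 queues with bounded service times.
\item[(ii)] If $g$ is continuous, no discipline is optimal for all the stable M/M/1 queues.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a law $F$ having all its moments, and let the arrival rate $\lambda$ tend to $0$. By the cycle formula, $J(\Phi)$ is $1-\lambda\espp{\sigma_0}$ times the expected total cost of a typical busy period. This total cost is bounded by a polynomial in the number of customers, the length of the busy period and the sum of the patiences. Its moments of all orders are thus bounded, uniformly in $\Phi$ and in small $\lambda$.

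A busy period with at least four customers requires three arrivals during three services, which has probability $O(\lambda^3)$. By H\"older's inequality, such busy periods contribute $o(\lambda^2)$. In the other ones, a choice occurs only if two customers arrive during the first service. Let $u$ be the length of this service, $a_1<a_2$ the two arrival times, $\pi_1,\pi_2$ the patiences, and $x_i:=u-a_i-\pi_i$. Dominated convergence and (\ref{eq:two}) give
\begin{multline*}
\lim_{\lambda\to0}\frac{J(\Phi)-J(\Psi_F)}{\lambda^2}\\
=\int F(du)\int_{0<a_1<a_2<u}da\int_{\R_+^2}e^{-\pi_1-\pi_2}\,q_F(u,a,\pi)\,|I_F(x_1)-I_F(x_2)|\,d\pi,
\end{multline*}
where $q_F$ is the probability that $\Phi$ chooses the customer with the smaller value of $I_F$. If $\Phi$ is optimal for all small $\lambda$, the integrand vanishes almost everywhere.

Suppose that this holds for two laws $F$ and $F'$. For fixed $u$, the pair $(x_1,x_2)$ has a positive density on $(-\infty,u)^2$. Moreover $I_F$ and $I_{F'}$ are left-continuous. Hence, for $(F\wedge F')$-almost every $u$,
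\begin{equation}
\label{eq:comon}
\big(I_F(x)-I_F(y)\big)\big(I_{F'}(x)-I_{F'}(y)\big)\ge0\quad\mbox{for all }x,y<u .
\end{equation}
In each case we deduce $(\mathrm C_0)$ from the existence of such a $\Phi$. By Proposition \ref{prop:rigid}, this contradicts $g\notin\cL$.

(i) Given $x,y$ and $t,t'>0$, take $u>\max(x,y,0)$, $F=\gamma\delta_u+(1-\gamma)\delta_t$ and $F'=\gamma\delta_u+(1-\gamma)\delta_{t'}$. Letting $\gamma\downarrow0$ in (\ref{eq:comon}) shows that $h_x-h_y$ cannot take opposite signs at $t$ and $t'$. This is $(\mathrm C_0)$.

(ii) Here (\ref{eq:comon}) holds for all $x,y$ and all pairs of exponential laws. Fix $\delta>0$ and let
$$v_\mu(x):=\int_0^\infty\mu e^{-\mu t}f_\delta(x+t)\,dt .$$
If $F$ is exponential with rate $\mu$, then $I_F(x+\delta)-I_F(x)=v_\mu(x)-f_\delta(x)$. Thus the two open sets
$$U^\pm:=\left\{x:\ \pm\big(v_\mu(x)-f_\delta(x)\big)>0\mbox{ for some }\mu\right\}$$
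are disjoint. By uniqueness of the Laplace transform, $x\notin U^+\cup U^-$ if and only if $f_\delta$ is constant on $[x,\infty)$. So $U^+\cup U^-$ is an interval, and one of the two sets is empty. Since $v_\mu'=\mu(v_\mu-f_\delta)$, all the $v_\mu$ are monotone in the same direction. So is their limit $f_\delta$ as $\mu\to\infty$, and $(\mathrm C_0)$ follows.
\end{proof}

\section{Several classes, and known service law}
\label{sec:ext}
Suppose first that each customer carries an additional visible mark, his class $k\in\{1,\dots,K\}$, and that class $k$ has cost $g_k$. The service times remain i.i.d. and independent of all the marks.

\begin{theorem}
\label{thm:classes}
A universal discipline exists for $(g_1,\dots,g_K)$ if and only if every $g_k$ belongs to $\cL$ and any two of these costs, suitably named $g$ and $\tilde g$, satisfy one of the following conditions.
\begin{itemize}
\item[(a)] $g(x+t)-g(x)\ge\tilde g(y+t)-\tilde g(y)$ for all $x,y\in\R$ and $t\ge0$.
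\item[(b)] For some $\omega\in\R$, $g(\cdot+\omega)-\tilde g$ is constant.
\item[(c)] Up to a common change of sign, $g$ is of type {\rm(L3)} and $\tilde g$ of type {\rm(L4)}, and for some $\omega$, $g(\cdot+\omega)-\tilde g$ is constant near $+\infty$.
\end{itemize}
\end{theorem}
In case (a), the first class is given static priority over the second. In cases (b) and (c), the two classes are merged after a shift of their deadlines.

\begin{proof}
The proofs of Lemmas \ref{lem:exchange} and \ref{lem:test} apply without change to customers of different classes. So a universal discipline exists if and only if the increment functions of all the classes are pairwise comparable. Within one class, this means that $g_k\in\cL$. It remains to show that for $g,\tilde g\in\cL$, every $h_x$ is comparable to every $\tilde h_y$ if and only if (a), (b) or (c) holds.

Conditions (a) and (b) are clearly sufficient. Under (c), $h_x$ is periodic in $x$, so each $h_x$ is one of the $\tilde h_y$, and (c) is sufficient too.

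Conversely, assume comparability and let $e_\omega:=g(\cdot+\omega)-\tilde g$. Then every point is low or high for $e_\omega$, with $\eps=0$.

Suppose that $g$ and $\tilde g$ are continuous. As in (\ref{eq:risedrop}), each $e_\omega$ is monotone. The set of $\omega$ for which it is non-decreasing and the set for which it is non-increasing are closed, and they cover $\R$. Either they meet, which gives (b), or one of them is $\R$, which gives (a).

Otherwise we may assume that $g$ has a positive jump, so that it is of type (L2)--(L4). Lemma \ref{lem:band} with $x_0=w$, $m=e_\omega(w)$ and $M=e_\omega(w+)$ shows the following:
\begin{equation}
\label{eq:before}
\begin{array}{c}
\mbox{if }e_\omega\mbox{ has a positive jump at }w\mbox{ and no negative jump before }w,\\
\mbox{then every }x<w\mbox{ is low for }e_\omega .
\end{array}
\end{equation}
If $\tilde g$ has no positive jump, (\ref{eq:before}) applies for all $\omega$ with $w=a-\omega$, where $a$ is any step of $g$. Hence $h_x\ge\tilde h_y$ for all $y$ and all $x$ lying before some step. This is (a) for the types (L3) and (L4). For the type (L2), (a) follows since $h_x(t)\ge h_{a-t}(t)$ for all $x$ and all $t>0$.

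Suppose finally that both costs have positive jumps. Translate each one so that $0$ is a step, and is the first step if there is a first one. Normalize $g(0)=\tilde g(0)=0$. The proof of (\ref{eq:max}) gives $h_0\ge\tilde h_0$ and $\tilde h_0\ge h_0$, so $g=\tilde g$ on $\R_+$. If one of the costs is of type (L2), so is the other, and they coincide. They also coincide if both are of type (L3). If the types are (L3) and (L4), we have (c). If both are of type (L4), then for $\omega>0$ the first jump of $e_\omega$ is positive and located at $-\omega$. By (\ref{eq:before}), $e_\omega$ is non-decreasing on $(-\infty,-\omega]$. Letting $\omega\downarrow0$, we see that $g-\tilde g$ is non-decreasing on $\R_-$. By symmetry it is constant there, and (b) holds.
\end{proof}

We return to a single class, and now let the discipline be designed for a given service law. More costs can then be handled. For continuous costs, however, no discipline other than EDF and LDF is needed.

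\begin{theorem}
\label{thm:known}
Let $g$ be continuous, with at most polynomial growth. Let $F$ have all its moments and no atom, and charge every neighbourhood of $0$. Some discipline is optimal for all the inputs with service law $F$ (and real-valued patience) if and only if $I_F$ is monotone. In that case EDF is such a discipline if $I_F$ is non-decreasing, and LDF if $I_F$ is non-increasing.
\end{theorem}
\begin{proof}
Write $I=I_F$, which is continuous. Let $A_{n,k}:=\{T_n\le b_k<B_n\}$ be the event that $C_n$ is left waiting at slot $b_k$, and let $b_{k(n)}$ be the first slot not before $T_n$. Then
$$g(X_n)=g\left(b_{k(n)}-D_n\right)+\sum_k\car_{A_{n,k}}\,h_{b_k-D_n}(\sigma_k).$$
For $n=0$, the absolute values of the terms of the sum add up to at most $2\tau g^*$. Moreover $\sigma_k$ is independent of $(A_{n,k},b_k,D_n)$. Hence, up to a term that does not depend on the discipline, $J$ equals
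$$\espp{\sum_k\car_{A_{0,k}}I(b_k-D_0)}=\espp{\frac1\tau\sum_{n\in\mathcal B}\sum_k\car_{A_{n,k}}I(b_k-D_n)}.$$
Perform the exchanges of Lemma \ref{lem:exchange} leading to EDF. Each one replaces, at some slots, a waiting customer by another whose deadline is not earlier. If $I$ is non-decreasing, the double sum does not increase, so EDF is optimal. The case of LDF is symmetric.

Conversely, let $\Phi$ be optimal for all the inputs with service law $F$. Repeat a finite group of customers with period $L$. As $L\to\infty$, the probability that a group shares a busy period with another group tends to $0$. The busy period of a given customer has all its moments, and shrinks as $L$ grows. By dominated convergence, $\Phi$ minimizes the expected total cost of any finite group arriving alone in an empty system.

Fix $u_0>0$ in the support of $F$, $x,y,z\in\R$ and $w>0$. A first group has arrival times $0$, $u_0/3$, $2u_0/3$ and deadlines $0$, $u_0-x$, $u_0-y$. A second group contains in addition a customer arriving at $u_0+w$, with deadline $u_0-z$. Suppose that the first service lasts $u_0$. By (\ref{eq:two}), serving the second customer rather than the third saves $I(x)-I(y)$ in the first group. In the second group there is one more choice if the next service lasts more than $w$. When this choice is made optimally, the saving is $I(x)-I(y)+H(x,y,z,w)$, where
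$$H(x,y,z,w):=\int_w^\infty\big[I(x+t)\wedge I(z+t)-I(y+t)\wedge I(z+t)\big]\,F(dt).$$
If the first service lasts $u$ close to $u_0$, the same formulas hold with $x,y,z$ increased and $w$ decreased by $u-u_0$. At that moment $\Phi$ cannot tell the two groups apart. So for $F$-almost all such $u$, the two savings do not have opposite signs. By continuity,
\begin{equation}
\label{eq:H}
\big(I(x)-I(y)\big)\big(I(x)-I(y)+H(x,y,z,w)\big)\ge0 .
\end{equation}

Suppose that $I$ is not monotone. Then a whole interval of levels is crossed by $I$ both upwards and downwards. The values of $I$ at its local minima form a countable set, so we can pick such a level $\theta$ outside this set. There are points $x$ and $y$ with $I(x)=I(y)=\theta$ and $I(x+t)>\theta>I(y+t)$ for all small $t>0$. Since $x$ is not a local minimum, there is a sequence $x_n\to x$ with $I(x_n)<\theta$. Applying (\ref{eq:H}) to $(x_n,y,x,w)$ and letting $n\to\infty$ gives
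$$0\ge H(x,y,x,w)=\int_w^\infty\big(I(x+t)-I(y+t)\big)^+F(dt).$$
The right-hand side is positive for small $w$, a contradiction.
\end{proof}

\section{Comments}
\label{sec:comments}
The sufficiency of convexity and of concavity in Theorem \ref{thm:main} is the extremal case of the comparison theorem of \cite{Moy08}, and that of (L2) goes back to \cite{Glo67}. Our contribution is the converse, its quantitative form, and the types (L3) and (L4).

The list is short enough to exclude many natural criteria. The tardiness $x^+$ and the indicator $\car_{\{x>0\}}$ each have a universal discipline, but their sum does not. The number of late periods $\lceil x^+/p\rceil$ has one, but loses it when capped at an integer $N\ge2$. The capped tardiness and the S-shaped costs have none. The functions $\sqrt{x^+}$ and $\log(1+x^+)$ are at infinite distance from $\cL$, so for them every discipline has unbounded regret. Knowing the service law does enlarge the list. For exponential services of mean $1$, the cost $x^2+\frac52\sin x$ is not convex, but $I_F'\ge2-5/(2\sqrt2)>0$, and EDF is optimal by Theorem \ref{thm:known}.

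The closest results in spirit are those of \cite{RS84,RR94}. There, the jobs are all present at the start, their processing times are known and unequal, and the rule is required to be an index rule. Here the customers arrive over time, their service times are hidden, and no form is imposed on the discipline. That a universal discipline, when one exists, can be taken to be an index rule is a conclusion. The two lists of costs are accordingly quite different.

Let us end with the scope of the assumptions. Some limit on the memory of a discipline is needed for the question to make sense, since the infinite past of an ergodic input reveals its law. This limit matters only for the converse statements: by Lemma \ref{lem:exchange}, the disciplines of Theorem \ref{thm:main} are not beaten by a scheduler who knows all the future arrivals and slots. Negative patience is used in our proofs of the lower bound of Theorem \ref{thm:regret} and of the converse parts of Theorems \ref{thm:classes} and \ref{thm:known}. By Theorem \ref{thm:poisson}, it is not needed for the classification of a single cost of polynomial growth. We have not tried to optimize the constant $1536$.

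\end{document}
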